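\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Rb}{\bar R}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Asymptotic Linearity of a Sieve Mediation Estimator with Nonignorable Missing Confounders:\\ A Short Proof under a Sharp Bias Condition}
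\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shan, Li and Ai introduced the sieve-based iterative outward (SIO) estimator for mediation analysis with nonignorably missing confounders. Their main theorem states that it is asymptotically linear and normal although its first stage is ill-posed. We give a short proof of this expansion, based on one maximal inequality, a projection onto a convex set, and an exact balancing identity. We assume overlap, a bounded outcome, complete shadow variables, a compact weight class with finite entropy integral and convex sieves, rate conditions on the sieves, and a representer along which the true weight is interior. The estimation error then equals the average of their influence function plus an explicit second-order bias, up to $o_p(n^{-1/2})$. Their expansion therefore holds if and only if this bias is $o_p(n^{-1/2})$. Given sufficiently accurate regression sieves, we verify this condition when the first stage is well-posed, and under any degree of ill-posedness when missingness depends only on treatment and confounders. The bias condition replaces a technical condition in their supplement; we do not derive it from that condition.
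\end{abstract}
\noindent{\bf Key Words:} Balancing weights; Ill-posed inverse problem; Missing not at random; Shadow variable; Sieve minimum distance.

\section{Introduction}

Causal mediation analysis asks how much of a treatment effect is transmitted through an intermediate variable. Under sequential ignorability, the answer depends on an iterated conditional mean given the pre-treatment confounders \citep{Imai2010}. If a confounder such as income goes unreported for reasons related to its value, the complete cases must be reweighted. Shadow variables identify the weights, but only through an ill-posed integral equation.

\citet{SLA2024}, henceforth SLA, estimate the weights by sieve minimum distance and then run two nested weighted series regressions. Their main result, Theorem~3 of the revised version, gives an influence function and a normal limit for the resulting estimator. The present paper is concerned with the proof of that result.

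\subsection{Prior work}

The use of shadow variables to identify response probabilities follows \citet{DH2010}. The analysis of the first stage draws on the compactness argument of \citet{NeweyPowell2003} and on the weak norm and Riesz representer of \citet{AiChen2003}; see also \citet{Shen1997}, \citet{Santos2011}, \citet{SeveriniTripathi2012} and \citet{Bennett2022}. The closest works are SLA, its counterpart for path-specific effects \citep{SWLA2024}, and \citet{LiMiaoTT2023}. SLA first obtain a weak-norm rate for the weights, then $\mathcal L_2$ and supremum-norm rates for each regression, and finally use a representer to collect the errors of the three stages. The influence function, which extends that of \citet{TTS2012}, is due to them.

Our tools also have precedents. The projection inequality for least squares over a convex set is classical. That least squares implicitly estimates inverse probability weights underlies \citet{Newey1994}, and is explicit in \citet{Robins2007} and \citet{BrunsSmith2023}. \citet{BreunigHaan2021} control series regressions with estimated weights by applying a maximal inequality to each coordinate, as we do. What we add is the way these tools are combined.

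\subsection{Our contributions}

First, we treat the weights geometrically. The fitted moment vector is the shortest point of a convex set. Comparing it with two other points of that set shows that the weights solve the estimating equation in the direction of the representer. We never invert the Gram matrix of the instruments, so we need no eigenvalue or supremum-norm bound on that basis.

Second, we remove both regressions by an exact identity. No convergence rate for either regression estimator is derived or used.

Third, under Assumptions~\ref{ass:overlap}--\ref{ass:reg} below, we isolate a second-order bias $B_n$ and show that the expansion of SLA holds if and only if $B_n=o_p(n^{-1/2})$. We bound $B_n$ by a product of errors and verify the condition in the cases of Corollary~\ref{cor:main}.

Two qualifications concern the match with SLA's hypotheses. We require the true weights to be interior in the direction of the representer, and Remark~\ref{rem:boundary} shows that this cannot be omitted. In addition, SLA's theorem invokes a supplementary technical condition on the regression stage, whose wording was not available to us. We have therefore not checked that it implies $B_n=o_p(n^{-1/2})$. What we prove is that our condition is necessary: given our other assumptions, it excludes no case in which their conclusion is true. Remark~\ref{rem:compare} compares the remaining conditions.

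\subsection{Organization}

Section~\ref{sec:setup} sets up the model. Section~\ref{sec:est} recalls the estimator and derives the balancing identity. Section~\ref{sec:asym} states the large-sample results, and Section~\ref{sec:disc} concludes. The proofs are in the Appendix.

We write $f$ for a density or mass function, $\Pn$ for the sample average, and $P$ for expectation with estimated functions held fixed. The norms of $\mathcal L_2(P)$ and $\mathcal L_2(\Pn)$ are $\|\cdot\|_2$ and $\|\cdot\|_n$, and $\|\cdot\|_\infty$ is the supremum over the support. For a pair of functions, $\|a\|_2^2=\|a_1\|_2^2+\|a_2\|_2^2$. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. Constants $C$ do not depend on $n$.

\section{Mediation functional and identification}\label{sec:setup}

\subsection{The complete-data problem}

Let $T\in\{0,1\}$ be the treatment, $M$ the mediator, $Y$ the outcome and $\X$ the confounders. Put
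\[
\gamma_0(M,\X)=E(Y\mid T=1,M,\X),\qquad \eta_0(\X)=E(\gamma_0\mid T=0,\X),\qquad \theta=E\{\eta_0(\X)\}.
\]
Under sequential ignorability, $\theta$ is the counterfactual mean $E\{Y(1,M(0))\}$ \citep{Imai2010}. This interpretation plays no part in the proofs.

\begin{assum}[Overlap]\label{ass:overlap}
$Y$ is bounded, and $f(T=0\mid\X)\ge c_0$ and $f(T=1\mid M,\X)\ge c_0$ for some $c_0>0$.
\end{assum}

Let $b=(b_1,b_2)$ be the pair of bounded functions
\[
b_1=\frac1{f(T=0\mid\X)},\qquad b_2=b_1\,\frac{f(T=0\mid M,\X)}{f(T=1\mid M,\X)}.
\]
By Bayes' rule these are SLA's $b_1$ and $b_2$. For functions $\gamma,a_2$ of $(M,\X)$ and $\eta,a_1$ of $\X$, write $a=(a_1,a_2)$ and define
\begin{align}
K(\gamma,\eta;a)&=\eta+(1-T)a_1(\gamma-\eta)+Ta_2(Y-\gamma)=Ta_2Y+\beta(\gamma,\eta;a),\label{eq:K}\\
\beta(\gamma,\eta;a)&=\{1-(1-T)a_1\}\eta+\{(1-T)a_1-Ta_2\}\gamma.\nonumber
\end{align}
Set $\kappa=K(\gamma_0,\eta_0;b)$, $\varepsilon_1=(1-T)(\gamma_0-\eta_0)$ and $\varepsilon_2=T(Y-\gamma_0)$. Directly from the definitions,
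\begin{equation}\label{eq:orth}
E(\varepsilon_1\mid T,\X)=0,\qquad E(\varepsilon_2\mid T,M,\X)=0,\qquad E\{\beta(\gamma,\eta;b)\}=0
\end{equation}
for all square-integrable $\gamma$ and $\eta$. In particular, $E(\kappa)=\theta$.

\subsection{Missingness patterns and shadow variables}

Let $\R$ record which components of $\X$ are observed, and let $\Rb=I(\R=\one)$ indicate a complete case. The index $\br$ always ranges over the finitely many incomplete patterns of positive probability. The indicator of stratum $\br$ is $S_\br=I(\R\in\{\one,\br\})$.

Let $\fX$ be a subvector of $(T,M,Y,\X)$ such that $f(\R\mid T,M,Y,\X)=f(\R\mid\fX)$, and let $\Z$ be fully observed. Write $\fZ_\br$ for the components of $(\fX,\Z)$ observed under pattern $\br$, and $\fZ$ for those observed under every pattern.

\begin{assum}[Shadow variables]\label{ass:shadow}
$\Z$ and $\R$ are independent given $\fX$, and $f(\R=\one\mid\fX)$ is bounded away from zero. If $g$ is square-integrable and $E\{g(\fX)\mid\fZ\}=0$, then $g(\fX)=0$ almost surely.
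\end{assum}

Define $\omega_0=1/f(\R=\one\mid\fX)$ and $\delta_\br=1+\omega_0f(\R=\br\mid\fX)$. For a function $h$ of $\fX$, put
\[
A_\br h=E(\Rb h\mid S_\br,\fZ_\br),\qquad \|h\|_{w,\br}=\|A_\br h\|_2 .
\]
This is SLA's operator, set to zero outside the stratum. The weak norm differs from theirs by a constant factor. We have
\begin{equation}\label{eq:ident}
\omega_0=1+\sum_\br(\delta_\br-1),\qquad E(\Rb\omega_0\mid T,M,Y,\X)=1,\qquad A_\br\delta_\br=S_\br .
\end{equation}
The last identity holds because $E(\Rb\mid S_\br,\fX,\Z)=S_\br/\delta_\br$. The operator $A_\br$ is injective. Indeed, $A_\br h=0$ gives $E(h/\omega_0\mid\fZ)=E(\Rb h\mid\fZ)=0$, and hence $h=0$ almost surely.

\section{Nonparametric estimation}\label{sec:est}

The data are $n$ independent copies of the observed vector $\mathbf O$. We identify a random variable with the vector of its $n$ sample values and use the inner product $\langle x,y\rangle_n=\Pn(xy)$.

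Given basis functions $p_1,\dots,p_{k_n}$ of $\fZ_\br$, let $H_\br$ be the orthogonal projection in $\mathbb R^n$ onto the span of the vectors $S_\br p_j$. Let $\Delta_{J_n}$ be a sieve for a class $\Delta$ of functions of $\fX$. Let $\Gamma_{l_n}$ and $\Lambda_{s_n}$ be finite-dimensional linear spaces of functions of $(M,\X)$ and of $\X$, respectively. The SIO estimator is computed as follows:
\begin{align*}
\wh\delta_\br&\in\arg\min_{\delta\in\Delta_{J_n}}\|H_\br(\Rb\delta)-S_\br\|_n^2,&
\wh\omega&=1+\sum_\br(\wh\delta_\br-1),\\
\wh\gamma&=\arg\min_{\gamma\in\Gamma_{l_n}}\Pn\{\Rb\wh\omega T(Y-\gamma)^2\},&
\wh\eta&=\arg\min_{\eta\in\Lambda_{s_n}}\Pn\{\Rb\wh\omega(1-T)(\wh\gamma-\eta)^2\},
\end{align*}
and $\wh\theta=\Pn(\Rb\wh\omega\wh\eta)$.

For the analysis only, define $\wh b\in\Lambda_{s_n}\times\Gamma_{l_n}$ by the balancing equations
\begin{equation}\label{eq:balance}
\Pn\{\Rb\wh\omega\,\beta(\gamma,\eta;\wh b)\}=0\quad\text{for all }\gamma\in\Gamma_{l_n},\ \eta\in\Lambda_{s_n}.
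\end{equation}
This linear system is block triangular, and its diagonal blocks are the Gram matrices of the two regressions. Under the assumptions of Theorem~\ref{thm:main}, they are positive definite with probability tending to one.

By \eqref{eq:K} and \eqref{eq:balance}, $\Pn\{\Rb\wh\omega K(\gamma,\eta;\wh b)\}$ takes the same value at every pair $(\gamma,\eta)$ in the sieves. At $(\wh\gamma,\wh\eta)$, the normal equations remove the two residual terms of $K$ and leave $\wh\theta$. Hence
\begin{equation}\label{eq:exact}
\wh\theta=\Pn\{\Rb\wh\omega K(\gamma,\eta;\wh b)\}\quad\text{for all }\gamma\in\Gamma_{l_n},\ \eta\in\Lambda_{s_n}.
\end{equation}
We may therefore replace $\wh\gamma$ and $\wh\eta$ by deterministic approximations of $\gamma_0$ and $\eta_0$ without changing the estimator.

\section{Asymptotic theory}\label{sec:asym}

\subsection{Consistency and the effect of the estimated weights}

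Let $N(x,\Delta)$ be the number of $\|\cdot\|_\infty$-balls of radius $x$ needed to cover $\Delta$.

\begin{assum}[Weight sieve]\label{ass:sieve}
There is a sequence $\lambda_n$ with $\sqrt{k_n/n}\le\lambda_n=o(n^{-1/4})$ such that:
\begin{enumerate}[(i)]
\item $\Delta$ is a $\|\cdot\|_\infty$-compact set of bounded continuous functions that contains every $\delta_\br$, and $\int_0^1\{\log N(x,\Delta)\}^{1/2}dx<\infty$;
\item $\Delta_{J_n}$ is a closed convex subset of $\Delta$, and every $\delta\in\Delta$ is within $\lambda_n$ of $\Delta_{J_n}$ in supremum norm;
\item for every $\br$ and $\delta\in\Delta$, the function $A_\br(\delta-\delta_\br)$ is within $\lambda_n$ of the span of $S_\br p_1,\dots,S_\br p_{k_n}$ in supremum norm.
\end{enumerate}
\end{assum}

Let $\overline{\mathcal H}_\br$ be the completion of the span of $\Delta$ under $\|\cdot\|_{w,\br}$. The operator $A_\br$ extends to it by continuity.

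\begin{assum}[Representer]\label{ass:rep}
For every $\br$ there is $\varrho_\br\in\overline{\mathcal H}_\br$ such that, with $\nu_\br=A_\br\varrho_\br$:
\begin{enumerate}[(i)]
\item $E(\nu_\br A_\br\delta)=E(\Rb\kappa\delta)$ for all $\delta\in\Delta$;
\item there are $c>0$ and functions $\varrho_{n,\br}$ with $\delta_\br\pm c\varrho_{n,\br}\in\Delta$ and $\|\varrho_{n,\br}-\varrho_\br\|_{w,\br}=O(n^{-1/4})$.
\end{enumerate}
\end{assum}

Part (i) is SLA's representer equation. For part (ii), suppose that $\delta_\br$ is interior, in the sense that $\delta_\br\pm c\delta\in\Delta$ for some $c>0$ and all $\delta\in\Delta$. This is so when $\delta_\br$ lies strictly inside a H\"older ball $\Delta$. Then (ii) covers both SLA's requirement $\varrho_\br\in\Delta$ and their relaxation in which $\varrho_\br$ is only approximated by the sieve. Their influence function is
\[
\psi(\mathbf O)=\Rb\omega_0\kappa+\sum_\br\nu_\br(S_\br-\Rb\delta_\br)-\theta .
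\]
It is square-integrable, and it has mean zero by \eqref{eq:ident}.

\begin{theorem}\label{thm:weights}
Under Assumptions~\ref{ass:overlap}--\ref{ass:sieve}, $\|\wh\delta_\br-\delta_\br\|_\infty=o_p(1)$ and $\|\wh\delta_\br-\delta_\br\|_{w,\br}=o_p(n^{-1/4})$ for every $\br$. If Assumption~\ref{ass:rep} also holds, then
\[
\Pn(\Rb\wh\omega\kappa)=\theta+\Pn\psi+o_p(n^{-1/2}).
\]
\end{theorem}

\subsection{Asymptotic normality}

It remains to compare $\wh\theta$ with $\Pn(\Rb\wh\omega\kappa)$. The estimator depends on the regression bases only through their spans, so we take $\mathcal L_2(P)$-orthonormal bases $\bu$ of $\Gamma_{l_n}$ and $\bv$ of $\Lambda_{s_n}$.

\begin{assum}[Regression sieves]\label{ass:reg}
\leavevmode
\begin{enumerate}[(i)]
\item There are nonrandom $\wt\gamma\in\Gamma_{l_n}$ and $\wt\eta\in\Lambda_{s_n}$ with $\tau_n=\|\wt\gamma-\gamma_0\|_\infty+\|\wt\eta-\eta_0\|_\infty\to0$. The $\mathcal L_2$ distance $\tau_n'$ from $b$ to $\Lambda_{s_n}\times\Gamma_{l_n}$ also tends to zero.
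\item $\mu_n=\{E(|\bu|^4+|\bv|^4)/n\}^{1/2}=o(n^{-1/4})$.
\end{enumerate}
\end{assum}

Define
\[
B_n=P\big[\Rb\wh\omega\{K(\wt\gamma,\wt\eta;\wh b)-\kappa\}\big],\qquad
D(\omega)=\|E(\Rb\omega\varepsilon_1\mid\X)\|_2+\|E(\Rb\omega\varepsilon_2\mid M,\X)\|_2 .
\]
The quantity $D(\omega)$ measures how much the weight $\omega$ distorts the two population regressions. By \eqref{eq:orth} and \eqref{eq:ident}, $D(\omega_0)=0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:overlap}--\ref{ass:reg},
\begin{align}
\wh\theta-\theta&=\Pn\psi+B_n+o_p(n^{-1/2}),\label{eq:main}\\
B_n&=O_p\big[\{D(\wh\omega)+\tau_n\}\{\|\wh\omega-\omega_0\|_2+\tau_n'+\mu_n\}\big].\label{eq:bias}
\end{align}
Consequently,
\begin{equation}\label{eq:AL}
\sqrt n(\wh\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\mathbf O_i)+o_p(1)
\end{equation}
if and only if $B_n=o_p(n^{-1/2})$. In that case $\sqrt n(\wh\theta-\theta)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=E\{\psi(\mathbf O)^2\}$.
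\end{theorem}

Equation~\eqref{eq:AL} and the normal limit form the conclusion of SLA's Theorem~3. The second factor in \eqref{eq:bias} always tends to zero, which leads to the first case below.

\begin{coro}\label{cor:main}
Under Assumptions~\ref{ass:overlap}--\ref{ass:reg}, \eqref{eq:AL} and the normal limit hold in either of the following cases.
\begin{enumerate}[(i)]
\item $\tau_n=O(n^{-1/2})$ and $D(\wh\omega)=O_p(n^{-1/2})$. The condition on $D$ is automatic if $\fX\subset(T,\X)$, however ill-posed the first stage is.
\item $\tau_n+\tau_n'=o(n^{-1/4})$ and $\|\wh\omega-\omega_0\|_2=o_p(n^{-1/4})$. The condition on $\wh\omega$ is automatic if $\|\delta-\delta_\br\|_2\le C\|\delta-\delta_\br\|_{w,\br}$ for all $\br$ and $\delta\in\Delta$. This includes finite-dimensional $\Delta$, and the missing-at-random case in which $\fX$ is fully observed.
\end{enumerate}
\end{coro}

\begin{remark}\label{rem:compare}
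Assumptions~\ref{ass:shadow} and \ref{ass:rep}(i) come from the main text of SLA's revised version. For the regularity conditions we follow Assumptions~2 and 6--10 of their first arXiv version, which are stated for a single missing pattern. Together with the denseness of their bases, those conditions supply our Assumptions~\ref{ass:overlap}, \ref{ass:sieve}(i)--(iii) and \ref{ass:reg}(i). In particular, they include convexity of $\Delta_{J_n}$, which is a real restriction for sieves built from a link function. Their H\"older condition gives the finite entropy integral \citep[Theorem~2.7.1]{vdVW1996}.

Our rate conditions correspond to the $o(n^{-1/4})$ rates in their Theorem~2. We may take $\lambda_n$ to be a multiple of their weak-norm rate. If $\zeta_2=\sup|\bu|$ and $\zeta_3=\sup|\bv|$, then $\mu_n\le\zeta_2\sqrt{l_n/n}+\zeta_3\sqrt{s_n/n}$, which is the stochastic part of the supremum-norm rates of \citet{Newey1997}.
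\end{remark}

\begin{remark}\label{rem:boundary}
Assumption~\ref{ass:rep}(ii) cannot be replaced by $\varrho_\br\in\Delta$ alone. Let $Y\equiv1$, and let one confounder be missing completely at random with probability $1/2$, so that $\fX$ and $\Z$ are empty. Take $p_1\equiv1$, let the regression sieves contain the constants, and let $\Delta=\Delta_{J_n}$ consist of the constants in $[2,3]$. Then $\kappa=1$, $\varrho_\br=\delta_\br=2\in\Delta$, $\psi=0$ and $B_n=0$. However, $\wh\theta=\max(2\Pn\Rb,1)$ with probability tending to one. Thus $\sqrt n(\wh\theta-\theta)$ converges to the positive part of a standard normal variable.
\end{remark}

\section{Discussion}\label{sec:disc}

The proof separates two effects of ill-posedness. The linear effect of the estimated weights is handled by the representer and a projection inequality, with no rate in a strong norm. The nonlinear effect is contained in $B_n$.

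The bound \eqref{eq:bias} resembles the product condition that SLA impose on their debiased machine learning estimator in Theorem~5. When missingness depends on the mediator or the outcome and the first stage is severely ill-posed, the bound need not be small, and Theorem~\ref{thm:main} then only reduces \eqref{eq:AL} to the condition on $B_n$. Primitive conditions for that regime deserve further study. We have not addressed SLA's results on efficiency or on debiased machine learning.

\appendix
\section{Proofs}

\subsection{A maximal inequality}

Let $\Omega$ be the set of functions $1+\sum_\br(\delta^{(\br)}-1)$ with $\delta^{(\br)}\in\Delta$, and put $\mathcal D=\{0\}\cup\Delta\cup(\Delta-\Delta)\cup\Omega$. A signed sum of $q$ copies of $\Delta$ is covered by $N(x/q,\Delta)^q$ balls of radius $x$. Hence $\mathcal D$ is bounded, and
\[
\mathcal J(t)=\int_0^t\{1+\log N(x,\mathcal D)\}^{1/2}dx
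\]
is finite and tends to zero with $t$. The following lemma is the standard chaining bound, and it is the only empirical process result we need.

\begin{lemma}\label{lem:max}
Let $F_1,\dots,F_n$ be independent integrable processes indexed by a subset of $\mathcal D$ that contains $h_0$. Suppose that for some random variable $L$ and all $h,h'$,
\[
n^{-1}\sum_i\{F_i(h)-F_i(h')\}^2\le L^2\|h-h'\|_\infty^2 .
\]
Then $U(h)=n^{-1}\sum_i\{F_i(h)-EF_i(h)\}$ satisfies, for a universal constant $C$,
\[
E\sup_{\|h-h_0\|_\infty\le t}|U(h)-U(h_0)|^2\le C\mathcal J(t)^2E(L^2)/n .
\]
\end{lemma}

\begin{proof}
We use Lemmas~2.3.6 and 2.2.7 and Corollary~2.2.5 of \citet{vdVW1996}, in that order. By symmetrization, the left side is at most four times the same expression for $U^\circ(h)=n^{-1}\sum_i\sigma_iF_i(h)$, where the $\sigma_i$ are independent random signs. Given the $F_i$, Hoeffding's inequality bounds the sub-Gaussian norm of $U^\circ(h)-U^\circ(h')$ by $CLn^{-1/2}\|h-h'\|_\infty$. Dudley's entropy bound then bounds the conditional sub-Gaussian norm of the supremum, and hence its conditional $\mathcal L_2$ norm, by $CLn^{-1/2}\mathcal J(t)$. Square and take expectations.
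\end{proof}

We record two consequences. Let $V$ be a random vector or matrix. Applying the lemma to each entry, with $h_0=0$, gives
\begin{equation}\label{eq:M1}
E\sup_{h\in\mathcal D}|(\Pn-P)(\Rb hV)|^2\le CE|V|^2/n .
\end{equation}
Next, suppose that functions $g_h$, which may depend on $n$, satisfy $\|g_h-g_{h'}\|_n\le L_n\|h-h'\|_\infty$ for all $h,h'$, with $E(L_n^2)=O(1)$. Since $\mathcal J(t)\to0$ as $t\to0$,
\begin{equation}\label{eq:M2}
\|\wh h-h_0\|_\infty=o_p(1)\quad\text{implies}\quad(\Pn-P)(g_{\wh h}-g_{h_0})=o_p(n^{-1/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:weights}}

Fix $\br$ and drop it from $S$, $A$, $H$, $\nu$, $\varrho_n$ and $\wh\delta$. Let $H^\perp$ be the projection complementary to $H$, and put
\[
m(\delta)=H(\Rb\delta-S),\qquad \wh m=m(\wh\delta),\qquad \wh h=\wh\delta-\delta_\br .
\]
The first-stage criterion equals $\|m(\delta)\|_n^2+\|H^\perp S\|_n^2$. Thus $\wh m$ is the shortest vector in the convex set $m(\Delta_{J_n})$.

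\medskip\noindent\emph{Step 1: a uniform approximation.}
With $\xi(\delta)=\Rb\delta-A\delta$, \eqref{eq:ident} gives
\begin{equation}\label{eq:split}
\Rb\delta-S=\xi(\delta)+A(\delta-\delta_\br).
\end{equation}
Let $\mathcal F$ be generated by the sample values of $(S,\fZ_\br)$. Given $\mathcal F$, the observations are independent, $H$ is fixed, and $\xi(\delta)$ has mean zero. For an $\mathcal F$-measurable $x\in\mathbb R^n$, apply Lemma~\ref{lem:max} conditionally, with $F_i(\delta)=x_i\Rb_i\delta(\fX_i)$, $h_0=0$ and $L=\|x\|_n$. This yields
\begin{equation}\label{eq:cond}
E\Big\{\sup_{\delta\in\Delta}\langle x,\xi(\delta)\rangle_n^2\Bigm|\mathcal F\Big\}\le C\|x\|_n^2/n .
\end{equation}
Summing over an orthonormal basis of the range of $H$ gives $E\sup_\delta\|H\xi(\delta)\|_n^2\le Ck_n/n$. Also $\|H^\perp A(\delta-\delta_\br)\|_n\le\lambda_n$ by Assumption~\ref{ass:sieve}(iii). Therefore
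\begin{equation}\label{eq:unif}
\sup_{\delta\in\Delta}\|m(\delta)-A(\delta-\delta_\br)\|_n=O_p(\lambda_n).
\end{equation}

\medskip\noindent\emph{Step 2: consistency.}
Compare $\wh\delta$ with a sieve element within $\lambda_n$ of $\delta_\br$. Since $|Ah|\le\|h\|_\infty$, two applications of \eqref{eq:unif} give
\begin{equation}\label{eq:rate}
\|\wh m\|_n=O_p(\lambda_n),\qquad \|A\wh h\|_n=O_p(\lambda_n).
\end{equation}
The map $h\mapsto(Ah)^2$ is Lipschitz on $\mathcal D$ in supremum norm. Lemma~\ref{lem:max} therefore gives $(\Pn-P)(A\wh h)^2=O_p(n^{-1/2})$, so $\|\wh h\|_{w,\br}=o_p(1)$.

For $t>0$, the set $\{\delta\in\Delta:\|\delta-\delta_\br\|_\infty\ge t\}$ is compact. On it, $\|\delta-\delta_\br\|_{w,\br}$ is continuous, and it is positive because $A$ is injective and the elements of $\Delta$ are continuous. It is thus bounded away from zero there, and $\|\wh h\|_\infty=o_p(1)$. Now \eqref{eq:M2} gives $(\Pn-P)(A\wh h)^2=o_p(n^{-1/2})$, whence $\|\wh h\|_{w,\br}=o_p(n^{-1/4})$.

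\medskip\noindent\emph{Step 3: the estimating equation.}
Choose $\delta_\pm\in\Delta_{J_n}$ within $\lambda_n$ of $\delta_\br\pm c\varrho_n$. Markov's inequality gives $\|A\varrho_n-\nu\|_n=O_p(n^{-1/4})$, so by \eqref{eq:unif},
\begin{equation}\label{eq:two}
\|m(\delta_\pm)\mp c\nu\|_n=O_p(n^{-1/4}).
\end{equation}
As $\wh m$ is the shortest vector of a convex set that contains $m(\delta_\pm)$,
\[
\langle\wh m,m(\delta_\pm)\rangle_n\ge\|\wh m\|_n^2\ge0 .
\]
The two signs, together with \eqref{eq:rate} and \eqref{eq:two}, give $|\langle\wh m,\nu\rangle_n|=O_p(\lambda_nn^{-1/4})$. Since $m(\delta_+)$ lies in the range of $H$, \eqref{eq:two} also gives $\|H^\perp\nu\|_n=O_p(n^{-1/4})$. By \eqref{eq:split},
\[
\langle\Rb\wh\delta-S,\nu\rangle_n=\langle\wh m,\nu\rangle_n+\langle\xi(\wh\delta),H^\perp\nu\rangle_n+\langle A\wh h,H^\perp\nu\rangle_n .
\]
The second term is $O_p(n^{-3/4})$ by \eqref{eq:cond} with $x=H^\perp\nu$. The third is $O_p(\lambda_nn^{-1/4})$ by \eqref{eq:rate}. Hence
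\begin{equation}\label{eq:ee}
\Pn\{\nu(\Rb\wh\delta-S)\}=o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 4: the expansion.}
Restoring the index $\br$, we have the identity
\[
\Pn(\Rb\wh\omega\kappa)-\theta-\Pn\psi
=\sum_\br\Pn\{\Rb(\kappa-\nu_\br)(\wh\delta_\br-\delta_\br)\}+\sum_\br\Pn\{\nu_\br(\Rb\wh\delta_\br-S_\br)\}.
\]
Assumption~\ref{ass:rep}(i) says that $P\{\Rb(\kappa-\nu_\br)\delta\}=0$ for all $\delta\in\Delta$. The first sum is thus $o_p(n^{-1/2})$ by \eqref{eq:M2}, with $L_n=\|\kappa-\nu_\br\|_n$. The second is $o_p(n^{-1/2})$ by \eqref{eq:ee}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Omega_0=\{\omega\in\Omega:\|\omega-\omega_0\|_\infty\le1/2\}$. By Theorem~\ref{thm:weights}, we may work on the event $\wh\omega\in\Omega_0$. Identify each $a\in\Lambda_{s_n}\times\Gamma_{l_n}$ with its coefficient vector in $(\bv,\bu)$, so that $|a|=\|a\|_2$. Define
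\[
\bc=\begin{pmatrix}\bv\\0\end{pmatrix},\qquad
\bG=\begin{pmatrix}(1-T)\bv\bv^\top&0\\-(1-T)\bu\bv^\top&T\bu\bu^\top\end{pmatrix},\qquad
\bz=\begin{pmatrix}(1-T)(\wt\gamma-\wt\eta)\bv\\T(Y-\wt\gamma)\bu\end{pmatrix}.
\]
For sieve pairs $a$ and $x=(\eta,\gamma)$,
\[
\beta(\gamma,\eta;a)=x^\top(\bc-\bG a),\qquad K(\wt\gamma,\wt\eta;a)=\wt\eta+a^\top\bz .
\]
We will also use the identity
\begin{equation}\label{eq:diff}
K(\wt\gamma,\wt\eta;a)-\kappa=\beta(\wt\gamma-\gamma_0,\wt\eta-\eta_0;a)+(a_1-b_1)\varepsilon_1+(a_2-b_2)\varepsilon_2 .
\end{equation}

\medskip\noindent\emph{Step 1: population balancing.}
For $\omega\in\Omega_0$, put $G_\omega=P(\Rb\omega\bG)$. Since $\omega\ge\omega_0/2$, \eqref{eq:ident} and Assumption~\ref{ass:overlap} show that the diagonal blocks of $G_\omega$ have eigenvalues at least $c_0/2$. By orthonormality and the Cauchy--Schwarz inequality,
\[
|P(\Rb h\bc)|+\|P(\Rb h\bG)\|_\op\le C\|h\|_\infty
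\]
for every bounded $h$. As $G_\omega$ is block triangular, $\|G_\omega^{-1}\|_\op\le C$. Let $b_\omega=G_\omega^{-1}P(\Rb\omega\bc)$. From $G_\omega(b_\omega-b_{\omega'})=P\{\Rb(\omega-\omega')(\bc-\bG b_{\omega'})\}$ we obtain
\begin{equation}\label{eq:lip}
|b_\omega|\le C,\qquad |b_\omega-b_{\omega'}|\le C\|\omega-\omega'\|_\infty .
\end{equation}
By \eqref{eq:orth} and \eqref{eq:ident}, $P\{\Rb\omega_0\beta(\gamma,\eta;b)\}=0$. Replacing first $a$ by the bounded pair $b$, and then $\omega$ by $\omega_0$, gives
\begin{equation}\label{eq:beta}
|P\{\Rb\omega\beta(\gamma,\eta;a)\}|\le C(\|\gamma\|_2+\|\eta\|_2)(\|a-b\|_2+\|\omega-\omega_0\|_2)
\end{equation}
for all square-integrable $\gamma,\eta,a$. Take $a$ to be the projection of $b$ on the sieves, and let $x=(\eta,\gamma)$ range over the unit sieve vectors. The left side of \eqref{eq:beta} is then $|x^\top G_\omega(b_\omega-a)|$, so
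\begin{equation}\label{eq:bpop}
\|b_\omega-b\|_2\le C(\tau_n'+\|\omega-\omega_0\|_2).
\end{equation}

\medskip\noindent\emph{Step 2: sample balancing.}
Each of $E|\bc|^2$, $E|\bG|^2$, $E|\bz|^2$ and $E|\bz|^4$ is at most $Cn\mu_n^2$. By \eqref{eq:M1},
\begin{equation}\label{eq:noise}
|(\Pn-P)(\Rb\wh\omega V)|=O_p(\mu_n)\qquad\text{for }V=\bc,\ \bG,\ \bz .
\end{equation}
Hence, with probability tending to one, $\wh G=\Pn(\Rb\wh\omega\bG)$ has positive definite diagonal blocks and a bounded inverse. In particular, $\wh\gamma$, $\wh\eta$ and $\wh b$ are well defined. By \eqref{eq:balance},
\[
\wh G(\wh b-b_{\wh\omega})=(\Pn-P)\{\Rb\wh\omega(\bc-\bG b_{\wh\omega})\},
\]
and so
\begin{equation}\label{eq:bhat}
|\wh b-b_{\wh\omega}|=O_p(\mu_n).
\end{equation}

\medskip\noindent\emph{Step 3: the expansion.}
Put $g_\omega=\Rb\omega(\wt\eta+b_\omega^\top\bz-\kappa)$. Applying \eqref{eq:exact} at $(\wt\gamma,\wt\eta)$ gives
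\[
\wh\theta-\Pn(\Rb\wh\omega\kappa)-B_n
=(\wh b-b_{\wh\omega})^\top(\Pn-P)(\Rb\wh\omega\bz)+(\Pn-P)(g_{\wh\omega}-g_{\omega_0})+(\Pn-P)g_{\omega_0}.
\]
The first term is $O_p(\mu_n^2)=o_p(n^{-1/2})$ by \eqref{eq:noise} and \eqref{eq:bhat}.

For the second term, \eqref{eq:lip} gives $\|g_\omega-g_{\omega'}\|_n\le L_n\|\omega-\omega'\|_\infty$ on $\Omega_0$, with $L_n^2=C\{1+\|\Pn(\bz\bz^\top)\|_\op\}$. Moreover,
\[
E\|\Pn(\bz\bz^\top)\|_\op\le\|P(\bz\bz^\top)\|_\op+(E|\bz|^4/n)^{1/2}=O(1).
\]
This term is therefore $o_p(n^{-1/2})$ by \eqref{eq:M2}.

In the third term, $g_{\omega_0}$ is nonrandom. By \eqref{eq:diff}, \eqref{eq:lip} and \eqref{eq:bpop}, $\|g_{\omega_0}\|_2\le C(\tau_n+\tau_n')\to0$. This term is $o_p(n^{-1/2})$ by Chebyshev's inequality. Theorem~\ref{thm:weights} now gives \eqref{eq:main}.

\medskip\noindent\emph{Step 4: the bias.}
Insert \eqref{eq:diff}, with $a=\wh b$, into the definition of $B_n$. Bound the $\beta$ term by \eqref{eq:beta}. For the other two terms, condition on $\X$ and on $(M,\X)$, respectively, and apply the Cauchy--Schwarz inequality. The result is
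\[
|B_n|\le C\tau_n(\|\wh b-b\|_2+\|\wh\omega-\omega_0\|_2)+D(\wh\omega)\|\wh b-b\|_2 .
\]
With \eqref{eq:bpop} and \eqref{eq:bhat}, this proves \eqref{eq:bias}. The equivalence is immediate from \eqref{eq:main}, and the normal limit follows from the central limit theorem. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

In case (i), the first factor in \eqref{eq:bias} is $O_p(n^{-1/2})$ and the second is $o_p(1)$. If $\fX\subset(T,\X)$, then $E(\Rb\omega\mid T,M,Y,\X)=\omega/\omega_0$ is a function of $(T,\X)$. By \eqref{eq:orth}, $D(\omega)=0$ for every $\omega\in\Omega$.

In case (ii), both factors are $o_p(n^{-1/4})$, because $D(\omega_0)=0$ and the boundedness of $\varepsilon_1,\varepsilon_2$ give $D(\omega)\le C\|\omega-\omega_0\|_2$. Under the stated norm inequality, Theorem~\ref{thm:weights} gives $\|\wh\omega-\omega_0\|_2=o_p(n^{-1/4})$. That inequality holds for finite-dimensional $\Delta$ because $A_\br$ is injective. If $\fX$ is fully observed, then $A_\br h=S_\br h/\delta_\br$. Hence $\|h\|_{w,\br}^2\ge E\{h^2/(\omega_0\delta_\br^2)\}\ge\|h\|_2^2/C$. \qed

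\end{document}
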